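# Margins Independent of Team Size for Pairwise Braking Barriers of Double Integrators in Free Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot team can satisfy every pairwise braking barrier and still be unable to stay out of a keep-out region. We ask how deep this forced intrusion can be. Our robots are cooperating double integrators in free space with box-bounded inputs, no speed limit, a common keep-out $D$ and a barrier on every pair. The barriers assume $\theta$ times the true braking capability. In every dimension $n\ge2$ and for every $\theta$, we construct a centrally planned maneuver that keeps all distances above a positive fraction of $D$ depending only on $n$ and $\theta$. For small $\theta$, the worst forced intrusion over all team sizes lies between $\theta D/\sqrt n$ and $C_n\theta^{1/3}D$. Any positive margin, together with a fixed capability reduction, therefore makes the whole pairwise safe set recoverable for teams of every size. At full capability, large planar teams can be forced to lose more than 71% of the keep-out, and $N$ robots on a line can guarantee exactly $D/(N-1)$. For $n\ge2$, a nondecreasing limit on the closing speed at distance $d$ guarantees a separation independent of team size if and only if it is $O(\sqrt d)$.

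## 1 Introduction

Safety filters for robot teams usually certify one pair at a time. The braking barrier of Borrmann et al. (2015) and Wang et al. (2016) lets two robots approach each other only as fast as they could stop. It depends on their relative state alone, and the same formula serves a team of any size.

Wu et al. (2026) build their filter OntoCBF on these barriers and prove that safe pairs do not make a safe team. Three robots with positive barriers can be forced into a keep-out region. If the barriers assume only a fraction $\theta$ of the true braking capability, the same happens to a chain of $m$ robots once $\theta(m-1)>1$. Their filter also adds a margin to the keep-out, and their experiments record how deep the intrusions go. Their counterexamples, however, use small speeds and establish only entry into the enlarged keep-out. This leaves open the question on which the value of the margin depends: *how deep an intrusion can be forced, and can a large enough team use up any margin?*

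The difficulty is that conflicts can be present at all length scales at once. Neighbors may close in slowly, groups of neighbors faster, and groups of groups faster still. A maneuver that gives up a fixed share of the separation at each scale guarantees nothing for large teams. On a line at full capability, the guaranteed separation does tend to zero. We show that in two or more dimensions the robots can rearrange between scales and recover what they have lost.

We prove four results for cooperating double integrators in free space, with a common keep-out $D$, a barrier on every pair and no speed limit.

1. In dimension $n\ge2$, every pairwise safe state admits a maneuver that preserves a fraction of $D$ independent of the number of robots and their speeds. This holds even for overestimated capabilities (Theorem 1, part 1).
2. For small $\theta$, the worst forced intrusion lies between $\theta D/\sqrt n$ and $C_n\theta^{1/3}D$ (Theorem 1, parts 2 and 3). A fixed capability reduction thus suffices for all team sizes as soon as the margin is positive (Corollary 1).
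3. The intrusion has order exactly $\theta D$ for small $\theta$ when the full relative speeds obey the braking limit (Proposition 1). On a line we compute it exactly (Proposition 2).
4. For $n\ge2$, the square root in the braking barrier is the fastest growth of a nondecreasing closing-speed limit that gives a guarantee independent of team size (Theorem 2).

The maneuvers are centralized and their constants are far from optimal. We do not determine the exponent of $\theta$ for general states.

## 2 Related Work

**Conflicts between pairwise constraints.** The closest result is the three-robot construction of Wu et al. (2026) with its extension to chains. Our extremal state on the line is their chain with optimized gaps and speeds. In reachability analysis, pairwise safe states that are unsafe for the team are called leaky corners, and Choi et al. (2025) train policies to avoid them. Yang and He (2026) measure joint feasibility at a single state by a signed margin in units of acceleration. Rostomyan et al. (2026) select a distance margin from a bound on a slack variable over a compact operating domain. We know of no earlier bound on the forced intrusion that covers the whole pairwise safe set uniformly in team size and speed.

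**Certificates from backup maneuvers.** Conflicts disappear if each pair is instead required to have compatible stopping trajectories (Wang et al., 2017; Kim et al., 2026). Such certificates define a different safe set, which depends on absolute velocities. We keep the safe set of the braking barrier and let the maneuver depend on the state of the whole team.

**Reconfiguration and extension.** Our constructions borrow several tools. Turpin et al. (2014) show that an assignment minimizing squared distances gives well-separated straight paths. Rounding to a grid and moving along rows and columns is standard in coordinated motion planning (Demaine et al., 2019). Lemma 4 uses the correspondence of Minty (1962) between monotone and nonexpansive maps, and is akin to the approximation of nearly monotone pairs by Burachik and Svaiter (1999). On the line we use convex envelopes as in the insertion lemma of Ilmanen (1993). Ordered chains with bounded acceleration are also studied in arXiv:2612.48141, and on the line we claim only the worst-case formula.

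## 3 Problem Setting

**Robots and dynamics.** A team consists of $N\ge2$ robots in $\mathbb R^n$ with $\dot p_i=v_i$, $\dot v_i=u_i$ and $u_i\in[-\bar a,\bar a]^n$. There are no obstacles, uncontrolled agents or speed limits. For a pair of robots, $\Delta$ denotes the difference of their values of a quantity, $d=\|\Delta p\|$ and $e=\Delta p/d$. The closing speed of the pair is $-e^\top\Delta v$.

**Barrier functions.** Each robot enters the barriers with capability $\theta\bar a$, where $\theta>0$, so the barrier of a pair is
$$h=\sqrt{4\theta\bar a\,(d-D)}+e^\top\Delta v. \tag{1}$$
The *pairwise safe set* $\mathcal C_N$ consists of the states with $d\ge D$ and $h\ge0$ for all pairs. A filter with true keep-out $D_\sigma$ and margin $\delta$ uses $D=D_\sigma+\delta$. Every state of $\mathcal C_N$ satisfies the weaker condition
$$d\ge D\quad\text{and}\quad -e^\top\Delta v\le\sqrt{4\theta\bar a\,d}\qquad\text{for all pairs.} \tag{2}$$

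**Definition 1 (Recoverable separation).** For a state $x$ let
$$S(x)=\sup_{u(\cdot)}\ \inf_{t\ge0}\ \min_{i\ne j}\|p_i(t)-p_j(t)\|,$$
where the supremum runs over all admissible measurable inputs of the team. Let
$$s_n(\theta,N)=\inf_{x\in\mathcal C_N}S(x)/D,\qquad s_n(\theta)=\inf_{N\ge2}s_n(\theta,N).$$

Rescaling length and time shows that these fractions do not depend on $D$ or $\bar a$.

**Objective.** We want to bound the worst forced intrusion $(1-s_n(\theta))D$. The chains of Wu et al. (2026) show that $s_2(\theta)<1$ for every $\theta$. They do not decide whether $s_2(\theta)$ is positive.

## 4 Constructing Escape Maneuvers

We call a motion an *escape maneuver* if it uses inputs with $\|u_i\|\le\bar a$ and gives all robots a common velocity in finite time. We construct two, both in stages of geometrically increasing duration.

### 4.1 Coasting

Let $z_i(t)=p_i(0)+tv_i(0)$ be the path of robot $i$ under zero input, and let $d$ be the initial distance of a pair.

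**Lemma 1 (Coasting).** *Under (2), $\|\Delta z(t)\|\ge d/2-2\theta\bar at^2$ for all $t\ge0$. On $\mathcal C_N$, also $\|\Delta z(t)\|\ge D-\theta\bar at^2$.*

The second bound settles the case of slow robots. If all speeds are at most $\bar v$, the inputs $u_i=-\bar av_i(0)/\bar v$ stop the team along its coasting paths, with an intrusion of at most $\theta\bar v^2/(4\bar a)$. This margin grows with the stopping distance, a dependence that our maneuvers remove.

The first bound identifies the relevant length scale. Robots whose coasting paths meet at time $t$ start within $O(\theta\bar at^2)$ of each other. By that time, each can deviate from its path by a distance of order $\bar at^2$.

### 4.2 Merging convoys

At time $t$, the first maneuver groups robots whose initial positions agree to a small multiple of $\bar at^2$ and whose initial velocities agree to a small multiple of $\bar at$. Each group contracts into a tight convoy and flies as one body. By Lemma 1, a convoy meets a bounded number of others before time $2t$, and for $n\ge2$ it can steer around them. Convoys then merge. Each merged convoy adopts a scaled copy of its members' initial positions as its formation, so earlier losses are not carried forward.

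### 4.3 Sliding blocks

Convoys give up most of the separation. For small $\theta$, the second maneuver instead lets the team follow a smooth velocity field that compresses very little. The team is cut once into small cubical blocks with thin gaps between them. Once per stage, the blocks slide along these gaps onto a lattice of fixed spacing, which undoes the compression. A volume estimate derived from the initial barriers shows that there are always enough lattice sites nearby.

## 5 Margins and Intrusions

All statements refer to the setting of Section 3, and Appendix A contains the complete proofs. We write $\mathbb B$ for the unit ball of $\mathbb R^n$.

**Theorem 1 (Intrusions in teams of any size).** *Let $n\ge2$.*

1. *For every $\theta>0$ there is $c=c(n,\theta)>0$ such that every state satisfying (2), with any number of robots, admits an escape maneuver that keeps all distances at least $cD$. In particular $s_n(\theta)>0$.*
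2. *There is $C_n$ such that, for all $\theta$ and $N$, every state of $\mathcal C_N$ admits an escape maneuver that keeps all distances at least $(1-C_n\theta^{1/3})D$.*
3. *For $\theta\le\sqrt n/2$ we have $s_n(\theta)\le1-\theta/\sqrt n$. For every $\theta$ we have $s_n(\theta)\le1/\big(2\theta\operatorname{vol}(\mathbb B)^{1/n}\big)$.*

*Proof sketch.* Parts 1 and 2 use the maneuvers of Sections 4.2 and 4.3. For part 3, a densely packed ball of robots contracts as fast as the barriers allow, until all reachable positions lie in a set of smaller volume. ∎

In the plane at full capability, part 3 gives $s_2(1)\le1/(2\sqrt\pi)<0.283$. A margin that covers all team sizes and speeds at $\theta=1$ therefore exists, but it must exceed $2.5D_\sigma$.

**Corollary 1 (Fixed margins).** *Let $n\ge2$ and $D=D_\sigma+\delta$. Suppose that $c(n,\theta)D\ge D_\sigma$, or that $\theta\le(\delta/(C_nD))^3$. Then for every $N$ and every state of $\mathcal C_N$, the team can reach a state with a common velocity and positive barriers in finite time, with no distance ever below $D_\sigma$.*

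*Proof.* Apply the escape maneuver. Then dilate the formation slowly, in its moving frame, until all distances exceed $D$. ∎

A supervisor that starts this maneuver whenever the state reaches the boundary of $\mathcal C_N$ never violates the true keep-out. Parts 1 and 2 and the corollary also cover heterogeneous teams with a common keep-out, input bounds $\bar a_i$ and capabilities $\beta_i$. It suffices to take $\bar a=\min_i\bar a_i$ and $\theta=\max_i\beta_i/\bar a$.

The barrier (1) places no limit on how fast robots separate or pass each other. The gap between the exponents $1/3$ and $1$ disappears when those speeds are limited too.

**Proposition 1 (Limited relative speeds).** *There is $C'_n$ such that every state with $d\ge D$ and $\|\Delta v\|\le\sqrt{4\theta\bar ad}$ for all pairs has $S(x)\ge(1-C'_n\theta)D$.*

The states used for part 3 of Theorem 1 satisfy this hypothesis, so the order $\theta$ is exact for this class.

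**Proposition 2 (Robots on a line).** *For $0<\theta\le1$,*
$$s_1(\theta,N)=1-\max\Big\{0,\ \theta-\frac1{N-1}\Big\}.$$
*For $\theta>1$, $s_1(\theta,N)=0$.*

Hence $s_1(1,N)=1/(N-1)$, and part 1 of Theorem 1 needs $n\ge2$. For $\theta<1$, the smallest margin that serves all team sizes on a line is $\delta=\theta D_\sigma/(1-\theta)$.

Our last result shows which other pairwise rules share the guarantee of the braking barrier.

**Theorem 2 (The square root is critical).** *Let $n\ge2$ and let $\phi:[D,\infty)\to[0,\infty)$ be nondecreasing. Consider all states, of teams of all sizes, with $d\ge D$ and $-e^\top\Delta v\le\phi(d)$ for every pair. The infimum of $S$ over these states is positive if and only if $\sup_{d\ge D}\phi(d)/\sqrt d<\infty$.*

Second-order barriers with a linear gain $\lambda$ correspond to $\phi(d)=\lambda(d-D)$. Without a speed limit, they guarantee no separation uniformly in $N$, however small $\lambda>0$ is.

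## 6 Conclusion

For cooperating double integrators in free space of dimension at least two, conflicts between braking barriers can consume only a fixed part of the keep-out, and this part tends to zero with the assumed capability. A margin and a capability reduction can therefore be chosen once for teams of every size. The guarantee concerns what a centrally coordinated team can do when every pair is constrained. It does not cover the fallback inputs of per-agent quadratic programs, or humans and obstacles. The exponent between $1/3$ and $1$, practical constants and decentralized maneuvers remain open.

### Generative AI Use

An AI system produced this paper. The proofs have not been refereed or machine-checked.

## Appendix A. Proofs

We choose units in which $D=\bar a=1$. From here on $p_i$ and $v_i$ denote the initial state, so $z_i(t)=p_i+tv_i$. A set is *$\sigma$-separated* if its pairwise Euclidean distances are at least $\sigma$, and *$\sigma$-spaced* if the same holds in the maximum norm. Auxiliary symbols are local to each subsection.

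### A.1 Coasting and elementary moves

*Proof of Lemma 1.* We have $\|\Delta z(t)\|\ge e^\top\Delta z(t)=d+te^\top\Delta v$. Under (2), this is at least $d-2t\sqrt{\theta d}\ge d/2-2\theta t^2$. On $\mathcal C_N$ it is at least $d-2t\sqrt{\theta(d-1)}\ge1-\theta t^2$. ∎

**Lemma 2 (Turpin et al., 2014).** *Two finite $\sigma$-separated sets of equal size have a matching whose linear interpolation stays $\sigma/\sqrt2$-separated.*

*Proof.* Take a matching $x_i\mapsto y_i$ that minimizes $\sum_i\|x_i-y_i\|^2$. No exchange of two targets lowers the sum, so $\Delta x^\top\Delta y\ge0$. Hence, for $\mu\in[0,1]$,
$$\|(1-\mu)\Delta x+\mu\Delta y\|^2\ge\big((1-\mu)^2+\mu^2\big)\sigma^2\ge\sigma^2/2.\qquad∎$$

A *slide* along an axis replaces a finite subset of $\mathbb Z^n$ by one with the same number of points on every line parallel to that axis. The points of each line move to their new places in order, linearly in a common parameter.

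**Lemma 3 (Grid moves).**

1. *A slide stays $1$-spaced. So does the linear move from a $1$-spaced set to its coordinatewise floor.*
2. *Two subsets of $\{0,\dots,m-1\}^n$ of equal size are connected inside this grid by $2n-1$ slides, along the axes $n,\dots,2,1,2,\dots,n$.*

*Proof.* *Part 1.* In a slide, points on different lines differ by at least $1$ in a coordinate that does not change. Points on one line keep their order and are at least $1$ apart at both ends, hence throughout. For rounding, $x-y\ge1$ implies $\lfloor x\rfloor-\lfloor y\rfloor\ge1$.

*Part 2.* For $n=1$, one slide suffices. For $n>1$, list the points of a set line by line, using the lines parallel to axis $n$, and replace the last coordinate of the $j$th point by $j\bmod m$. The at most $m$ points of a line receive distinct values, so a slide produces the new set. Its number of points in each layer $\{x_n=\text{const}\}$ depends only on its size. Do this for both sets, connect the results by induction in all layers at once, and reverse the slide of the second set. ∎

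### A.2 Merging convoys

*Proof of part 1 of Theorem 1.* Adding a constant to all positions or all velocities changes no relative motion, so assume that all their coordinates are nonnegative. Let
$$\varepsilon=1/400,\qquad t_0=(8+8\theta)^{-1/2},\qquad t_k=2^kt_0 .$$
The team coasts until $t_0$ and stays $1/4$-separated by Lemma 1.

*Convoys.* A cell of level $k$ is the product of a half-open grid cube of diameter $\varepsilon t_k^2$ in position and one of diameter $\varepsilon t_k$ in velocity. Both grids have a vertex at the origin. A *convoy* $P$ of level $k$ is the set of robots whose initial states lie in one such cell, if this set is nonempty.

Each convoy lies in a parent $P^+$ of level $k+1$, and a parent has at most $8^n$ children. Convoys of level $0$ are single robots, and for large $k$ there is only one convoy. Choose a member of each convoy and write $p_P$, $v_P$, $z_P$ for its data.

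Two convoys of level $k$ are *neighbors* if $\|z_P(t)-z_Q(t)\|\le t_k^2$ for some $t\in[t_k,2t_k]$. Lemma 1 and the identity $t\Delta v=\Delta z(t)-\Delta p$ then give
$$\|p_P-p_Q\|\le(2+16\theta)t_k^2,\qquad\|v_P-v_Q\|\le(3+16\theta)t_k. \tag{3}$$
Counting cells shows that a convoy has at most $M=M(n,\theta)$ neighbors. Put
$$\alpha=\frac{\varepsilon}{M+1},\qquad\Lambda=4+16\theta,\qquad\tau=\frac{\alpha}{2\Lambda},\qquad\zeta=\frac{\tau^2}{16},\qquad\zeta'=\frac{\zeta}{4\sqrt n}.$$
A constant $\eta=\eta(n,\theta)\in(0,\zeta'/2]$ is fixed below, and $\sigma=\eta t_0^2/4$.

*Anchors.* Give each convoy of level $k$ an anchor $o_P$ within $\varepsilon t_k^2$ of $z_P(t_k)$, so that the anchors of that level are $\alpha t_k^2$-separated. At level $0$ take $o_P=z_P(t_0)$. At higher levels choose them one at a time. Only neighbors restrict the choice, and $M\alpha^n<\varepsilon^n$ leaves room.

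We maintain the following invariant, which holds for $k=0$.

> At time $t_k$, the members of each convoy $P$ of level $k$ have velocity $v_P$, lie within $\zeta t_k^2$ of $o_P$, and are $\sigma$-separated.

For the stage $[t_k,2t_k]$, measure time in units of $t_k$ and length in units of $t_k^2$. The stage becomes $[1,2]$ and accelerations are unchanged.

*Reference paths.* Give the children of each parent distinct parking spots $o'_P$ from a grid of $8^n$ points with spacing $\zeta'$, within $2\zeta$ of the parent's anchor. The parents' anchors are $4\alpha$-separated, so all parking spots are $\zeta'$-separated. Since $\|p_{P^+}-p_P\|\le4\varepsilon$ and $\|v_{P^+}-v_P\|\le2\varepsilon$,
$$\|o'_P-z_P(2)\|\le2\zeta+4\varepsilon+4\varepsilon+2\cdot2\varepsilon\le13\varepsilon .$$
Let $f_P$ be the cubic polynomial with
$$f_P(1)=o_P-z_P(1),\quad\dot f_P(1)=0,\quad f_P(2)=o'_P-z_P(2),\quad\dot f_P(2)=v_{P^+}-v_P .$$
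The Hermite formula gives $\|\ddot f_P\|\le6\cdot14\varepsilon+4\cdot2\varepsilon<1/4$ on $[1,2]$. With $\psi(t)=(t-1)^2(2-t)^2$ and a vector $\xi_P$ of norm at most $1/8$, set
$$\gamma_P=z_P+f_P+\psi\,\xi_P .$$
This path leads from position $o_P$ and velocity $v_P$ to position $o'_P$ and velocity $v_{P^+}$. Since $|\ddot\psi|\le2$, we have $\|\ddot\gamma_P\|\le1/2$, hence $\|\dot\gamma_P-v_P\|\le1/2$ and $\|\gamma_P-z_P\|\le\varepsilon+1/4$.

The following facts hold for every choice of the $\xi_P$. Paths of non-neighbors stay more than $0.49$ apart. For neighbors, $\gamma_P-\gamma_Q$ is $\Lambda$-Lipschitz by (3), and its norm is at most $2+\Lambda$. That norm is at least $\alpha$ at time $1$ and at least $\zeta'$ at time $2$. It is therefore at least $\zeta'/2$ outside
$$J=\big[1+\zeta'/(2\Lambda),\ 2-\zeta'/(2\Lambda)\big].$$

*Steering.* Let $\psi_0=\min_J\psi>0$, and choose the $\xi_P$ one at a time. Suppose that $\gamma_Q$ is already fixed for a neighbor $Q$. The path $\gamma_P$ can come within $\eta$ of $\gamma_Q$ at a time in $J$ only if $\xi_P$ lies within $\eta/\psi_0$ of the curve
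$$t\mapsto\big(\gamma_Q(t)-z_P(t)-f_P(t)\big)/\psi(t),\qquad t\in J .$$
By the bounds above with $\xi_P=0$, the length of this curve is bounded in terms of $n$ and $\theta$. The excluded set is thus covered by $O(1/\eta)$ balls of radius $2\eta/\psi_0$, and it has volume $O(\eta^{n-1})$.

Since $n\ge2$, we can fix $\eta=\eta(n,\theta)$ so small that $M$ such sets cannot cover the ball of radius $1/8$. With each $\xi_P$ chosen outside them, all reference paths stay $\eta$-separated on $[1,2]$.

*Formations.* Robot $i\in P$ follows $\gamma_P+q_i$, where the offset $q_i$ starts at rest with norm at most $\zeta$. In the original units, the target set of offsets is $\{\sigma(p_i-p_P):i\in P\}$, which is $\sigma$-separated. In the units of the stage, it lies within $\sigma\varepsilon\le\eta/4$ of the origin.

Match the offsets to this set by Lemma 2. Move them there during $[1,1+\tau]$, from rest to rest with a common bang-bang profile, and keep them fixed afterwards. This takes an acceleration of at most $4\cdot2\zeta/\tau^2=1/2$, so $\|u_i\|\le1$.

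Members of one convoy stay $\sigma/\sqrt2$-separated in the original units, and end $\sigma$-separated. Members of different convoys are at least $\alpha/2-2\zeta\ge\eta/2$ apart on $[1,1+\tau]$, and at least $\eta-2(\eta/4)=\eta/2$ apart afterwards. In the original units this is $\eta t_k^2/2\ge\sigma$.

At the end of the stage, each robot has the velocity of its parent convoy and lies within $2\zeta+\eta/4\le4\zeta$ of that convoy's anchor. This is the invariant for $k+1$. We stop when one convoy remains, which proves the claim with $c=\sigma/\sqrt2$. ∎

### A.3 An approximate inverse of coasting

Kirszbraun's theorem (1934) states that a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space. A map $F$ is *monotone* if $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y$.

**Lemma 4.** *Assume (2), and let $t>0$ and $0<\lambda\le1/2$. There is a monotone, $(1+2\lambda)$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ with*
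$$\|F(z_i(t))-p_i\|\le2\theta t^2\lambda^{-3/2}\qquad\text{for all }i.$$

*Proof.* Write $z_i=z_i(t)$ and $E=\theta t^2\lambda^{-3/2}$. The maximum of $2t\sqrt\theta\,d^{3/2}-\lambda d^2$ over $d\ge0$ is $\frac{27}{16}E^2$, so
$$\Delta z^\top\Delta p\ge d^2-2t\sqrt\theta\,d^{3/2}\ge(1-\lambda)d^2-2E^2 .$$
For $y_i=2(1-\lambda)p_i-z_i$ it follows that
$$\|\Delta y\|^2=\|\Delta z\|^2-4(1-\lambda)\big(\Delta z^\top\Delta p-(1-\lambda)d^2\big)\le\|\Delta z\|^2+8E^2 .$$
Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. The map $(z_i,2E\mathbf e_i)\mapsto y_i$ is then $1$-Lipschitz. Extend it to $G:\mathbb R^{n+N}\to\mathbb R^n$ and put $g(x)=G(x,0)$. The map $g$ is $1$-Lipschitz and $\|g(z_i)-y_i\|\le2E$.

Hence $F=(\mathrm{id}+g)/(2-2\lambda)$ is monotone, has Lipschitz constant at most $1/(1-\lambda)\le1+2\lambda$, and satisfies $\|F(z_i)-p_i\|\le E/(1-\lambda)\le2E$. ∎

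### A.4 Sliding blocks

*Parameters.* In this subsection $C$ denotes constants that depend only on $n$. Two further constants, $K\ge1$ and $\varepsilon\in(0,1]$, are fixed below in terms of $n$. Put
$$\kappa=\theta^{1/3},\qquad\nu=2\kappa/\varepsilon,\qquad t_k=\kappa^{-k-1},\qquad\rho_k=\varepsilon t_k^2,$$
$$L=1/\kappa,\qquad b=(1-K\nu)L,\qquad b'=(1-\nu)b,\qquad\chi=(K+2)\nu .$$
We assume $\chi\le1/10$. For the remaining $\theta$, a large $C_n$ makes the bound in part 2 nonpositive, and part 1 supplies the maneuver. We will use
$$\kappa\le\varepsilon,\qquad2\kappa\le\nu,\qquad\theta t_0^2=\kappa,\qquad L\le\kappa t_k^2=\nu\rho_k/2,\qquad(1-\chi)L\le b'-1 .$$

*Blocks.* The team coasts until $t_0$ and stays $(1-\kappa)$-separated by Lemma 1. A *block* $B$ is the set of robots with $z_i(t_0)$ in one cell $LX_B^0+[0,L)^n$, where $X_B^0\in\mathbb Z^n$, if this set is nonempty. Each $i\in B$ receives the fixed offset
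$$q_i=(1-\chi)\big(z_i(t_0)-LX_B^0\big)\in[0,b'-1]^n .$$
Offsets within a block are $(1-\chi)(1-\kappa)$-separated. If the blocks are placed at $b'$-spaced *corners* $c_B$, then points $c_B+q_i$ of different blocks are at least $1$ apart. The whole configuration is then $(1-\chi)(1-\kappa)$-separated.

**Lemma 5 (Counting blocks).** *For every $C_0$ there is $C_1=C_1(n,C_0)$ with the following property. If $W$ is a closed cube of side $\ell\in[\rho_k,2\rho_k]$, then at most $(1+C_1\nu)(\ell/L)^n$ blocks have a member with $z_i(t_k)$ within $C_0\nu\rho_k$ of $W$.*

*Proof.* Take $F$ from Lemma 4 with $t=t_k$ and $\lambda=\kappa$. Its error is at most $2\kappa^{3/2}t_k^2\le\nu\rho_k$. Let $r=t_0/t_k\in(0,1]$ and $H=(1-r)F+r\,\mathrm{id}$. The map $H$ is $(1+\nu)$-Lipschitz, and it is injective because $F$ is monotone. From $z_i(t_0)=(1-r)p_i+rz_i(t_k)$ we get
$$\|H(z_i(t_k))-z_i(t_0)\|\le\nu\rho_k .$$
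The cells of the blocks in question therefore lie within $R=(2C_0+1+\sqrt n)\nu\rho_k$ of $H(W)$.

The volume of $H(W)$ is at most $(1+\nu)^n\ell^n$. By invariance of domain, the boundary of $H(W)$ lies in $H(\partial W)$, so every other point within $R$ of $H(W)$ is within $R$ of $H(\partial W)$. Since $\partial W$ is covered by $C\nu^{1-n}$ balls of radius $\nu\rho_k$, these points have volume at most $C\nu^{1-n}(R+2\nu\rho_k)^n$. The total volume is thus at most $(1+C_1\nu)\ell^n$, and the cells are disjoint with volume $L^n$ each. ∎

*Proof of part 2 of Theorem 1.*

*Velocity fields.* Take $F$ from Lemma 4 with $t=t_k$ and $\lambda=\kappa^2/\varepsilon=\nu\kappa/2$. Its error is at most $2\varepsilon^{3/2}t_k^2\le2\rho_k$. Let $\tilde F$ be its convolution with a standard mollifier of radius $\rho_k$. Then $\tilde F$ is $(1+\nu\kappa)$-Lipschitz, $\|\tilde F-F\|\le2\rho_k$ and $\|\nabla^2\tilde F\|\le C/\rho_k$. The field $V_k=(\mathrm{id}-\tilde F)/t_k$ therefore satisfies
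$$\|V_k(z_i(t_k))-v_i\|\le4\varepsilon t_k,\qquad\|\nabla V_k\|\le\frac3{t_k},\qquad\|\nabla^2V_k\|\le\frac{C}{t_k\rho_k}, \tag{4}$$
$$\big(V_k(x)-V_k(y)\big)^\top(x-y)\ge-\frac{\nu}{t_{k+1}}\|x-y\|^2 . \tag{5}$$
For the first $k$ with $\max_i\|v_i\|\le4\varepsilon t_k$, we take $V_k=0$ instead. This field also satisfies (4) and (5), and its stage is the last.

*The invariant.* Stage $k$ occupies $[t_k,t_{k+1}]$. Its inputs will have norm at most $1$ and will vanish after $3t_k$. From that time on, robot $i\in B$ will be at
$$bX_B+q_i+\tau V_k(bX_B+q_i)\qquad\text{at time }t_k+\tau, \tag{6}$$
for distinct points $X_B\in\mathbb Z^n$ that depend on $k$. Neither $b$ nor the offsets depend on $k$, which is why losses do not accumulate.

Suppose that the earlier stages have been constructed. Write $t=t_k$, $\rho=\rho_k$ and $V=V_k$, and let $x_i$ and $w_i$ be the position and velocity of robot $i$ at time $t$. All earlier inputs vanish after time $3\kappa t$, so
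$$\|w_i-v_i\|\le3\kappa t,\qquad\|x_i-z_i(t)\|\le3\kappa t^2\le2\nu\rho. \tag{7}$$
With (4), this gives $\|w_i-V(x_i)\|\le3\kappa t+4\varepsilon t+9\kappa t\le16\varepsilon t$.

*Phase 1, adopting the field.* For $0\le\tau\le t$, place robot $i$ at time $t+\tau$ at
$$x_i+\alpha(\tau)w_i+(\tau-\alpha(\tau))V(x_i),\qquad\alpha(\tau)=\tau(1-\tau/t)^2 .$$
The robot starts with velocity $w_i$ and ends at $x_i+tV(x_i)$ with velocity $V(x_i)$. Since $|\ddot\alpha|\le4/t$, its acceleration is at most $64\varepsilon$.

For a pair let $\hat e=\Delta x/\|\Delta x\|$. Projecting on $\hat e$, and using $0\le\alpha\le\tau$ and (5), shows that the distance of the pair is at least
$$(1-\nu)\|\Delta x\|-t\max\{0,-\hat e^\top\Delta w\}. \tag{8}$$

For $k=0$, we have $\|\Delta x\|\ge d-2\sqrt{\kappa(d-1)}$ and
$$t\,\hat e^\top\Delta w=\|\Delta x\|-\hat e^\top\Delta p\ge-2\sqrt{\kappa(d-1)} .$$
So (8) is at least $(1-\nu)d-4\sqrt{\kappa(d-1)}\ge1-\nu-8\kappa\ge1-5\nu$.

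For $k\ge1$, let $T=t_k-t_{k-1}$ and $y_i=bX_B+q_i$, with the points $X_B$ of the previous stage. Then $w_i=V_{k-1}(y_i)$ and $x_i=y_i+Tw_i$. By (5), $\|\Delta x\|\ge(1-\nu)\|\Delta y\|$ and
$$\Delta x^\top\Delta w\ge\Delta y^\top\Delta w\ge-\nu\|\Delta y\|^2/t\ge-4\nu\|\Delta x\|^2/t .$$
So (8) is at least $(1-5\nu)\|\Delta x\|\ge(1-5\nu)(1-\nu)(1-\chi)(1-\kappa)$.

*Phase 2, rearranging inside the flow.* For $t\le\tau\le t_{k+1}-t$, place robot $i$ at
$$Y_i(\tau)+\tau V(Y_i(\tau)).$$
The reference position $Y_i$ starts at $x_i$ and is constant for $\tau\ge2t$. By (5), actual distances are at least $1-\nu$ times reference distances.

The reference configuration makes $2n+2$ moves. Each is a smooth curve in a parameter $\mu\in[0,1]$, with first and second derivatives at most $C\rho$. We traverse each from rest to rest in time $t/(2n+2)$, so $\|\dot Y_i\|\le C\rho/t$ and $\|\ddot Y_i\|\le C\rho/t^2$. By (4), the acceleration
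$$\ddot Y_i+2\nabla V\,\dot Y_i+\tau\nabla V\,\ddot Y_i+\tau\nabla^2V[\dot Y_i,\dot Y_i]$$
has norm at most $C\rho/t^2=C\varepsilon$, and it vanishes for $\tau\ge2t$. This constant depends on neither $\varepsilon$ nor $K$. We fix $\varepsilon$ so that both phases have $\|u_i\|\le1$. It remains to describe the moves.

*The first move for $k=0$.* Shrink each block toward the corner $c_B=LX_B^0$ by
$$Y_i=c_B+(1-\chi\mu)(x_i-c_B).$$
Then $\Delta Y=(1-\chi\mu)\Delta x+\chi\mu\Delta c$. Each coordinate of $\Delta c$ is zero or has the sign of that coordinate of $\Delta x$, so $\|\Delta Y\|\ge(1-\chi)\|\Delta x\|$. The move ends at $c_B+q_i$, and the corners are $b'$-spaced.

*The first move for $k\ge1$.* Restore the shape of each block by letting $\mu$ decrease from $1$ to $0$ in
$$Y_i=bX_B+q_i+TV_{k-1}(bX_B+\mu q_i).$$
By (4), the first derivative in $\mu$ is at most $3\sqrt n\,\kappa^{-2}$, and the second is at most $C/(\varepsilon\kappa)\le C\kappa^{-2}$. Both are at most $C\nu\rho$, because $\nu\rho\ge2\kappa^{-3}$ for $k\ge1$. For a pair of robots put $\omega=b\Delta X+\mu\Delta q$. By (5),
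$$\omega^\top\Delta Y\ge\omega^\top(b\Delta X+\Delta q)-\nu\|\omega\|^2=\omega^\top\big(b'\Delta X+(1-\nu\mu)\Delta q\big). \tag{9}$$
Within a block this gives $\|\Delta Y\|\ge(1-\nu)\|\Delta q\|$ for $\mu>0$, and by continuity for $\mu=0$.

For different blocks, let $A$ be the norm of the part of $\omega$ in the coordinates with $\Delta X_l\ne0$, and let $A'$ be the norm of the rest. In the first group of coordinates, both factors on the right of (9) have the sign of $\Delta X_l$ and modulus at least $1$, since $|\Delta q_l|\le b'-1$. So $A\ge1$, and these coordinates contribute at least $A$. Each other coordinate contributes $\mu(1-\nu\mu)\Delta q_l^2\ge\omega_l^2/2$. Hence
$$\omega^\top\Delta Y\ge A+A'^2/2\ge\sqrt{A^2+A'^2}=\|\omega\|,$$
and $\|\Delta Y\|\ge1$.

The move ends at $c_B+q_i$ with $c_B=bX_B+TV_{k-1}(bX_B)$. Since $\Delta X$ is a nonzero integer vector, (5) gives
$$\|\Delta X\|_1\|\Delta c\|_\infty\ge\Delta X^\top\Delta c\ge b'\|\Delta X\|^2\ge b'\|\Delta X\|_1 .$$
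The corners are therefore $b'$-spaced.

*The remaining moves.* From now on the blocks are translated rigidly, and Lemma 3 keeps their corners $b'$-spaced. The second move rounds the corners down to $b'\mathbb Z^n$. By (7) and the bounds above, each rounded corner lies within $C_0\nu\rho$ of $z_i(t)$ for all members $i$ of its block, where $C_0$ depends only on $n$. Take $C_1$ from Lemma 5 and fix $K=C_1+1$.

Tile space by half-open cubes of side $\ell=b'\lceil\rho/b'\rceil\in[\rho,2\rho]$ with vertices in $b'\mathbb Z^n$. Call a site of $b'\mathbb Z^n$ *marked* if it is obtained by rounding down a point of $b\mathbb Z^n$. Rounding is injective on $b\mathbb Z^n$ and keeps each point in its cube. Since $L/\ell\le\nu$, every cube contains at least
$$(\ell/b-1)^n\ge(\ell/L)^n\big(1+K\nu-L/\ell\big)^n\ge(1+C_1\nu)(\ell/L)^n$$
marked sites. By Lemma 5, it contains at most that many corners.

Part 2 of Lemma 3, applied in all cubes at once, moves the corners to marked sites in $2n-1$ slides. No corner leaves its cube, so the order along every line is preserved across cubes as well. The last move reverses the rounding and puts the corners on distinct points of $b\mathbb Z^n$. All these moves are linear and have length at most $C\rho$. This establishes (6) for stage $k$.

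*Conclusion.* In every stage, all distances are at least
$$(1-5\nu)(1-\nu)^2(1-\chi)(1-\kappa)\ge1-(K+10)\nu=1-\frac{2(K+10)}{\varepsilon}\,\theta^{1/3}.$$
The last stage has $V_k=0$ and leaves the team at rest. ∎

### A.5 Forced intrusions

*Proof of part 3 of Theorem 1.* We use the standard fact that packing density does not depend on the container. There is $\varrho_n>0$ such that, for every convex body $Z$, the largest $1$-separated subset of $RZ$ has $(\varrho_n+o(1))R^n\operatorname{vol}Z$ points as $R\to\infty$.

Fix $g>0$. Place robots on a largest $(1+g)$-separated subset of $R\mathbb B$, with
$$v_i=-\omega p_i,\qquad\omega^2=\theta(2R-1)/R^2 .$$
The barrier of a pair is nonnegative exactly when $\omega^2d^2\le4\theta(d-1)$. This holds with equality at $d=2R$, and it holds at $d=1+g$ for large $R$. By convexity it holds in between, so the state is pairwise safe. It also satisfies the hypothesis of Proposition 1, since $\|\Delta v\|=\omega d$.

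Fix $\tau\in(0,1]$. At time $\tau/\omega$, under any inputs, all robots lie in
$$(1-\tau)R\mathbb B+\frac{\tau^2}{2\omega^2}[-1,1]^n\subseteq(1+o(1))RZ,\qquad Z=(1-\tau)\mathbb B+\frac{\tau^2}{4\theta}[-1,1]^n .$$
For $0<s<s_n(\theta)$, some input keeps them $s$-separated. Counting points and letting $R\to\infty$ gives $(1+g)^{-n}\operatorname{vol}\mathbb B\le s^{-n}\operatorname{vol}Z$. Letting $g\to0$ yields
$$s_n(\theta)\le(\operatorname{vol}Z/\operatorname{vol}\mathbb B)^{1/n}.$$
For $\tau=2\theta/\sqrt n$ we have $Z\subseteq(1-\theta/\sqrt n)\mathbb B$, which gives the first bound. The choice $\tau=1$ gives the second. ∎

*Proof of Theorem 2.* If $\phi(d)/\sqrt d$ is bounded, then (2) holds for some $\theta$, and part 1 of Theorem 1 applies.

Otherwise fix an integer $m\ge2$. Since $\phi$ is nondecreasing, $\phi(R)/\sqrt R$ is also unbounded over the integers, so some integer $R\ge1$ has $\phi(R)\ge2m\sqrt{nR}$. For each $g\in\{0,\dots,m-1\}^n$, place a group of robots on $2Rg+\{0,\dots,R-1\}^n$ with common velocity $-2\sqrt R\,g$.

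Pairs within a group have closing speed zero. Pairs from different groups have distance at least $R$ and relative speed at most $2m\sqrt{nR}\le\phi(R)$. The state therefore obeys the limit $\phi$.

At time $\sqrt R$, under any inputs, all $(mR)^n$ robots lie in $[-R/2,3R/2]^n$. Divide this cube into $(mR-1)^n$ equal subcubes. Two robots share one of them, so
$$S(x)\le\frac{2R\sqrt n}{mR-1}\le\frac{2\sqrt n}{m-1}.$$
Since $m$ is arbitrary, the infimum is zero. ∎

### A.6 Limited relative speeds

*Proof of Proposition 1.* A real function with Hölder exponent $1/2$ on a subset of $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant (McShane, 1934). Extending each coordinate gives a field $v$ with $v(p_i)=v_i$ and
$$\|v(x)-v(y)\|\le2\sqrt{n\theta\|x-y\|}.$$
Let $v^r$ be its convolution with a standard mollifier $\varphi_r$ of radius $r$. The kernels $\nabla\varphi_r$, $\partial_r\varphi_r$ and $\partial_r^2\varphi_r$ have mean zero and support in $r\mathbb B$. Their $L^1$ norms are of order $1/r$, $1/r$ and $1/r^2$. Hence, for some $C=C(n)$,
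$$\|\nabla v^r\|\le C\sqrt{\theta/r},\qquad\|\partial_rv^r\|\le C\sqrt{\theta/r},\qquad\|\partial_r^2v^r\|\le C\sqrt\theta\,r^{-3/2}.$$

Let robot $i$ follow $p_i+t\,v^r(p_i)$ with $r=ct^2$ and $c=1/(100C^2\theta)$. Its velocity $v^r+2ct^2\partial_rv^r$ tends to $v_i$ as $t\to0$. Its acceleration satisfies
$$\big\|6ct\,\partial_rv^r+4c^2t^3\,\partial_r^2v^r\big\|\le10C\sqrt{\theta c}=1 .$$
The map $tv^r$ has Lipschitz constant at most $C\sqrt{\theta/c}=10C^2\theta$. Every distance therefore stays at least $1-10C^2\theta$ times its initial value. ∎

### A.7 Robots on a line

*Proof of Proposition 2.* Robots that keep a positive separation keep their order, so let $p_1<\dots<p_N$. Put $m=N-1$.

*The case $\theta>1$.* Take two robots at a distance $d$ with $\theta(d-1)>d$, closing at speed $w=2\sqrt{\theta(d-1)}$. At time $w/2$ their signed gap is at most $d-w^2/4<0$, so they must meet. Further robots can be placed behind one of them at unit spacing and with its velocity, which keeps the state pairwise safe.

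From now on let $\theta\le1$ and $s=1-\max\{0,\theta-1/m\}$.

*Upper bound.* A team at rest with unit gaps shows that $s_1(\theta,N)\le1$. Next take all gaps equal to $1+1/m$, each closing at speed $2\sqrt{\theta/m}$. For robots $k$ places apart, the barrier is nonnegative exactly when $k^2/m\le k+k/m-1$. This is equivalent to $(k-1)(m-k)\ge0$, so the state is pairwise safe.

The outer robots start $m+1$ apart and close at speed $2\sqrt{\theta m}$. At time $\sqrt{\theta m}$ their signed gap is at most $m+1-\theta m$, so some adjacent gap is at most $1+1/m-\theta$.

*Lower bound.* Take any state of $\mathcal C_N$ and put $l_i(t)=p_i-is+tv_i$. We first show that
$$l_i(t)\le l_j(t)+t^2\qquad\text{for all }i\le j\text{ and }t\ge0. \tag{10}$$
Let $k=j-i\ge1$, $w=v_i-v_j$ and $p_j-p_i=k+G$, where $G\ge0$. The claim is clear for $w\le0$. For $w>0$ it is equivalent to $w^2/4-G\le k(1-s)$.

The barrier of the pair $(i,j)$ gives $w^2/4\le\theta(k+G-1)$. The barriers of the $k$ adjacent pairs between them give $w^2/4\le\theta kG$, by the Cauchy–Schwarz inequality. Using the first bound for $G\ge1$ and the second for $G\le1$, we obtain
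$$w^2/4-G\le\max\{0,\theta k-1\}\le k(1-s),$$
which proves (10).

Let $E_i$ be the largest convex function on $[0,\infty)$ below $\min_{j\ge i}(l_j(t)+t^2)$. Then $E_i\le E_{i+1}$, and (10) gives $l_i\le E_i\le l_i+t^2$.

At each $t>0$, either $E_i$ is affine nearby, or one of the parabolas $l_j+t^2$ touches it from above. In both cases $E_i-t^2$ has a local upper supporting line at $t$, so this continuous function is concave. Since $E_i$ is convex, it has a Lipschitz derivative, with $0\le\ddot E_i\le2$ almost everywhere.

Let robot $i$ follow $E_i(t)-t^2/2+is$. Its acceleration lies in $[-1,1]$. The bounds $l_i\le E_i\le l_i+t^2$ give it the initial position $p_i$ and the initial velocity $v_i$. Since $E_i\le E_{i+1}$, consecutive robots stay at least $s$ apart. ∎
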